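# ESTIMATING TAME BIVARIATE TAILS BEYOND THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far beyond the data a bivariate tail can be estimated when the copula and the margins are unknown. In place of regular variation and second-order conditions, we assume that the survival function is *tame*, that is, definable in some o-minimal structure. The usual copulas, combined with the usual margins, give tame laws. Given a < 1 and K ≥ 1, we construct an estimator of the whole level curve of probability n⁻¹exp(−(log n)ᵃ). Its relative error in both coordinates is O((log n)⁻ᴷ), for every tame law whose marginal tails are bounded by a negative power. Under a further bound on the hazard rate, joint tail probabilities of this size are estimated with relative error below any prescribed power of 1/log n, uniformly in all directions. For this last problem neither the range nor the accuracy can be improved, even when the copula is known. We also prove a two-dimensional Pickands-Balkema-de Haan theorem for copulas: if the survival copula is tame and positive, high joint exceedances are nearly independent at all thresholds away from finitely many curves.

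## 1 Introduction

The Peaks-Over-Threshold (POT) method rests on one limit theorem. Let $V_{k,\beta}(x)=1-(1-kx/\beta)_+^{1/k}$ denote the generalized Pareto distribution, which is exponential for $k=0$.

**Theorem A** (Balkema and de Haan (1974), Pickands (1975)) *A variable $X$ with right endpoint $x_F$ is in the maximum domain of attraction of the extreme value law with parameter $k$ if and only if, for some positive function $\beta$,*
$$\lim_{u\uparrow x_F}\ \sup_{x\ge0}\big|P[X-u\le x\mid X>u]-V_{k,\beta(u)}(x)\big|=0 .$$

Nearly all standard continuous laws satisfy this hypothesis, so the method can be used without knowing the model.

In *Estimating bivariate tail*, Di Bernardino, Maume-Deschamps and Prieur carry the method to a pair $(X,Y)$, using a limit theorem of Juri and Wüthrich (2003). Their estimator takes the copula as an input. The copula must be symmetric and regularly varying at the corner, and the margins must satisfy a second-order condition. They prove that the absolute error tends to zero.

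The empirical distribution function has that last property too. The purpose of a tail estimator is to have a small *relative* error for
$$\bar F(x,y)=P[X>x,\,Y>y]$$
where $\bar F$ is much smaller than $1/n$. We ask whether one estimator can achieve this in every direction, and for every law that can be written down, without being told the copula. The following notion makes the question precise.

**Definition 1** [Tame function] A *structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the real algebraic sets and is closed under Boolean operations, Cartesian products and coordinate projections. Its members, and the functions whose graphs are members, are called *definable*. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. A function is *tame* if it is definable in some o-minimal structure.

Anything built from definable objects by finitely many logical operations and quantifiers over real variables is definable. This covers compositions, inverses, suprema and derivatives. The next result shows that the standard models are tame (see Section 6).

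**Theorem B** (Speissegger (1999)) *Every o-minimal structure is contained in an o-minimal structure with the following property. If $f$ is $C^1$ on a connected open definable set $O$, and $\partial_if(x)=F_i(x,f(x))$ for all $i$ with $F_i$ definable and $C^1$ on $O\times\mathbb R$, then $f$ is definable.*

In particular we may always suppose that $\exp$ is definable. We also need the following standard facts.

**Theorem C** (van den Dries (1998), Chapters 3, 6 and 7) *In an o-minimal structure:*

*(a) The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. Given $k\ge0$ and a definable family of functions on intervals, each domain can be cut at a bounded number of points so that, on each open piece, the function is $C^k$ and its $k$-th derivative has constant sign and is constant or strictly monotone.*

*(b) One can choose a point definably in each member of a definable family of nonempty sets.*

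*(c) Each point in the closure of a definable set is the limit of a continuous definable curve in that set.*

Our main result answers the question and finds the exact range. Consider the tame laws whose marginal tails are bounded by a negative power and whose hazard rate is bounded by a given power of $|\log\bar F|$. Let $h_n\to\infty$ and $0<r_n\le1$. We want one estimator whose error in $\log \bar F$ is $O_P(r_n)$ for each such law, uniformly over all $x,y\ge2$ with $\bar F(x,y)\ge e^{-h_n}/n$. Theorem 5 shows that it exists if and only if, for some $a<1$, some $K$ and all large $n$,
$$h_n\le(\log n)^a\qquad\text{and}\qquad r_n\ge(\log n)^{-K}.$$
The necessity already holds when $X$ and $Y$ are known to be independent. In this sense, not knowing the copula costs nothing. Level curves can be estimated over the same range without the hazard bound (Theorem 3).

Earlier methods assume a limit model for the dependence, and that model fixes the curves along which one extrapolates. Ledford and Tawn (1997) follow the diagonal, Heffernan and Tawn (2004) follow a location-scale family of curves, and Wadsworth and Tawn (2013) follow rays in exponential margins. Cooley et al. (2019) extrapolate level curves by regular variation.

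Draisma et al. (2004) and Drees and de Haan (2015) control the relative error under hidden or ordinary regular variation with second-order conditions. When those hypotheses hold, their estimators can reach further than ours. De Valk (2016) treats all directions and probabilities as small as any power of $1/n$, but proves convergence only for the ratio of the *logarithms*. Limit sets (Nolde and Wadsworth (2022)) also describe the tail only on the logarithmic scale, and exact decay rates require a further model, as in Leonelli and Gamerman (2026). We know of no earlier estimator whose relative error is shown to vanish beyond the data, uniformly in the direction, without a prescribed form of tail dependence.

Section 2 shows that, for a tame positive survival copula, the dependence of joint exceedances is confined to finitely many curves (Theorem 1). Section 3 presents the extrapolation rule in one dimension. Section 4 builds the bivariate estimator, which locates exceptional curves in the data and follows them. Section 5 states the convergence results and their converse, and Section 6 gives examples. The longer proofs are in the Appendix.

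**Remark 1**

- The observations $(X_i,Y_i)$ are i.i.d., and $\bar F_n$ is their empirical survival function. The norm $\|\cdot\|$ is the supremum norm.
- The results are asymptotic for each fixed law, and the constants depend on the law. This is unavoidable, since a tame law can change its formula at an arbitrarily high level. We make no claim about moderate sample sizes.

## 2 A two-dimensional Pickands-Balkema-de Haan Theorem for tame copulas

In this section the margins are continuous. Let $C$ be the survival copula, that is, the distribution function of $(U,V)=(1-F_X(X),1-F_Y(Y))$. We assume $C>0$ on $(0,1]^2$, and we write $\Pi$ for the independence copula.

**Definition 2** [Threshold copula] A *threshold* is a point $p\in(0,1]^2$, and its *level* is $C(p)$. The *threshold copula* $C_p$ is the copula of $(U,V)$ given $U\le p_1$, $V\le p_2$.

For $p_1=p_2$, this is the survival copula of the upper tail dependence copula of Juri and Wüthrich (2003). They prove its convergence under regular variation. Charpentier and Juri (2006) treat other curves of thresholds, and Durante, Ignazzi and Jaworski (2025) treat truncation of one variable. Wadsworth and Tawn (2013, Section 3) obtain an independent limit along a ray under a smoothness assumption in the direction. To treat all thresholds at once, we need a notion of distance that does not depend on the marginal scales.

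**Definition 3** [Overlap, closeness, paths] The *overlap* of two thresholds $p,q$ of the same level is $C(p\wedge q)/C(p)$, the probability of exceeding one given that the other is exceeded. They are *$k$-close* if they are joined by a chain of at most $k$ steps through thresholds of that level, with consecutive overlaps at least $1/k$. A *path* is a definable map $\gamma$, defined for small $\epsilon>0$, such that $C(\gamma(\epsilon))=\epsilon$ and $\gamma(\epsilon)\to(0,0)$ as $\epsilon\to0$.

For instance, if $p_i\,\partial_iC/C\ge c>0$ for $i=1,2$, then $k$-close thresholds satisfy $|\log(p_i/q_i)|\le c^{-1}k\log k$.

**Theorem 1** *Let $C$ be definable in an o-minimal structure and positive on $(0,1]^2$.*

*(i) Along every path $\gamma$, the copulas $C_{\gamma(\epsilon)}$ converge uniformly as $\epsilon\to0$.*

*(ii) There are finitely many paths $\gamma_1,\dots,\gamma_J$ (possibly none), all with limits different from $\Pi$, such that the following holds. For each $\delta>0$ there is $k$ such that every $p\in(0,1/k]^2$ that is not $k$-close to any $\gamma_j(C(p))$ satisfies*
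$$\|C_p-\Pi\|<\delta .$$

The proof is in the Appendix. On the diagonal, part (i) gives the existence of the Juri-Wüthrich limit without symmetry or regular variation. Part (ii) says that dependent limits occur only near finitely many *ridges*. These need not be the diagonal, or even straight (Section 6.3). The later proofs do not use Theorem 1, but it explains why an estimator should look for finitely many curves.

## 3 Extrapolating the tail of univariate distributions

The derivatives of a tame function are controlled automatically. This takes the place of second-order conditions.

**Proposition 2** *Let $k\ge1$.*

*(i) If $f$ is $C^k$ on $[x-\delta,x+\delta]$ and $|f^{(k)}|$ is monotone there, then $|f^{(k)}(x)|\le(2k/\delta)^k\sup_{[x-\delta,x+\delta]}|f|$.*

*(ii) If $f$ is tame and $f(s)=O(s^\beta)$ as $s\to\infty$, then $f^{(k)}(s)=O(s^{\beta-k})$.*

*Proof:* On one half of the interval, $|f^{(k)}|\ge|f^{(k)}(x)|$. The $k$-th difference with step $\delta/k$ over that half equals $(\delta/k)^kf^{(k)}(x')$ for some $x'$ in it. Its modulus is at most $2^k\sup|f|$, which gives (i). For (ii), use Theorem C(a) and take $x=s$, $\delta=s/2$. □

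Fix $a\in(0,1)$, an integer $K\ge1$, and an integer $m\ge(K+2)/(1-a)$. For large $n$ put
$$\sigma=\log n,\qquad J_n=[\sigma-\sigma^a,\ \sigma+\sigma^a],\qquad s_i=\sigma-\frac{i\,\sigma^a}{m}\quad(1\le i\le m).$$
Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $s_i$. On $J_n$ they are bounded by a constant depending only on $m$. Suppose that a function $g$ is within $\varepsilon$ of a polynomial of degree less than $m$ on $J_n$, and that $|\hat g_i-g(s_i)|\le\varepsilon$ for all $i$. Then
$$\sup_{s\in J_n}\Big|\sum_{i=1}^m\ell_i(s)\hat g_i-g(s)\Big|\le c_m\varepsilon. \tag{3.1}$$
By Proposition 2 and Taylor's formula, a tame function $g(s)=O(s^2)$ is within $O(\sigma^{2-m+am})=O(\sigma^{-K})$ of such a polynomial on $J_n$.

In one dimension, take for $g(s)$ the logarithm of the quantile of order $1-e^{-s}$, and for $\hat g_i$ the logarithms of the corresponding order statistics. Linear extrapolation of this kind goes back to Weissman (1978), and quadratic extrapolation appears in Breiman, Stone and Kooperberg (1990).

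In two dimensions this rule cannot be applied separately in each direction. A line of extrapolation may cross a ridge just after the data end.

## 4 Extrapolating the tail of bivariate distributions

Write a point of $[1,\infty)^2$ as $(e^{t+w^+},e^{t+w^-})$, where $w=\log(x/y)$ and $t=\log\min(x,y)$. For a survival function $S$, define
$$R_S(s,w)=\min\{t\ge0:\ S(e^{t+w^+},e^{t+w^-})\le e^{-s}\}.$$
The graph of $R_S(s,\cdot)$ is the level curve of probability $e^{-s}$. An additive error in $R_S$ is a relative error in $x$ and $y$.

Since $S$ is monotone, $R_S$ is nondecreasing in $s$ and **1-Lipschitz in $w$**, whatever the dependence. The empirical version $R_{\bar F_n}(s,w)$ is an order statistic of the variables $\log^+\min(X_ie^{-w^+},Y_ie^{-w^-})$.

**Definition 4** [Knots] Let $f$ be 1-Lipschitz, $s\ge1$ and $\eta>0$. An open interval $I$ is *regular* for $(f,s,\eta)$ if, for every $[w-d,w+d]\subset I$, there is a polynomial $P$ of degree less than $m$ such that
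$$|f(w+d\xi)-P(\xi)|\le\eta+s^2|\xi|^m\qquad\text{for all }|\xi|\le1. \tag{4.1}$$
The *knots* of $(f,s,\eta)$ are $\phi_0=-s^2$ and
$$\phi_{j+1}=\max\{\beta\in[\phi_j,s^2]:\ (\phi_j,\beta)\text{ is regular}\}.$$
For real $\zeta\ge0$, we define $\phi_\zeta$ by linear interpolation.

Intervals of length at most $2\eta$ are regular, so $\phi_\zeta=s^2$ for large $\zeta$.

Fix $\tau\in[1,2]$, and let $\hat\phi_{i,\zeta}$ be the knots of $(R_{\bar F_n}(s_i,\cdot),\,s_i,\,\tau s_i^{-K})$. For $s\in J_n$ and $|w|\le s^2$, our estimator of the level curve is
$$\hat R(s,w)=\sum_{i=1}^m\ell_i(s)\,R_{\bar F_n}(s_i,\hat\phi_{i,\zeta}),\quad\text{where }\zeta\text{ is the least solution of }\sum_{i=1}^m\ell_i(s)\,\hat\phi_{i,\zeta}=w. \tag{4.2}$$
A solution exists because $m\ge3$, so the last sum runs continuously from $-s^2$ to $s^2$. For $|w|>s^2$ we put $\hat R=0$.

Our estimator of the tail is
$$\bar F^*(x,y)=\begin{cases}\bar F_n(x,y)&\text{if }\bar F_n(x,y)\ge e^{-s_m},\\[2pt] \exp\big(-\inf\{s\in J_n:\hat R(s,w)>t\}\big)&\text{otherwise,}\end{cases} \tag{4.3}$$
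with the convention $\inf\emptyset=\max J_n$.

*Description of the construction:* We draw $m$ empirical level curves and cut each into pieces that are smooth away from their endpoints. We then match the points that have the same relative position in corresponding pieces, and extrapolate each matched sequence. The data thus choose the curves of extrapolation. No copula, tail index or dependence class is supplied or estimated.

## 5 Convergence results

We use the following conditions.

- **C1:** $\bar F(x,1)+\bar F(1,x)=O(x^{-\alpha})$ as $x\to\infty$, for some $\alpha>0$.
- **C2:** There are a tame survival function $S$ and a constant $c$ such that $|\log\bar F-\log S|\le c\,(1+|\log S|)^{-2K-5}$ on $[1,\infty)^2$, with $\bar F=0$ where $S=0$.
- **C3:** There are constants $B\ge0$ and $c'$ such that, for all $x,y\ge1$, the function $\Lambda(t)=-\log S(xe^t,ye^t)$ is finite and locally Lipschitz on $[0,\infty)$, with $\Lambda'\le c'(1+\Lambda)^B$.

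Condition C2 holds when $\bar F$ is tame. It also allows arbitrary perturbations that become small in the tail, such as a factor $\exp(O(S^\rho))$ with $\rho>0$. The model is therefore nonparametric.

**Theorem 3** *Assume C1 and C2. For all but finitely many $\tau\in[1,2]$, almost surely,*
$$\sup_{s\in J_n}\ \sup_{w\in\mathbb R}\,|\hat R(s,w)-R_{\bar F}(s,w)|=O\big((\log n)^{-K}\big).$$

The exceptional values of $\tau$ depend on the law. From now on we draw $\tau$ once, uniformly on $[1,2]$ and independently of the data. It then avoids them almost surely, whatever the law.

For any estimator $\bar F^*$, define the loss
$$L_n(h)=\sup\Big\{\Big|\log\frac{\bar F^*(x,y)}{\bar F(x,y)}\Big|:\ x,y\ge2,\ \ \bar F(x,y)\ge\frac{e^{-h}}n\Big\}.$$

**Theorem 4** *Assume C1, C2 and C3, with $K>B$. The estimator (4.3) satisfies, almost surely,*
$$L_n\big((\log n)^a\big)=O\big((\log n)^{B-K}\big).$$

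Fix $B\ge0$. Let $\mathcal T_B$ be the class of laws whose survival function is tame and satisfies C1 and C3 with $S=\bar F$.

**Theorem 5** *Let $h_n\to\infty$ and $0<r_n\le1$. The following are equivalent.*

*(i) There is an estimator, possibly randomized, such that $L_n(h_n)=O_P(r_n)$ for every law in $\mathcal T_B$.*

*(ii) There is such an estimator for the laws in $\mathcal T_B$ under which $X$ and $Y$ are independent and $Y$ is standard Pareto.*

*(iii) There are $a<1$ and $K<\infty$ such that $h_n\le(\log n)^a$ and $r_n\ge(\log n)^{-K}$ for all large $n$.*

**Remark 2** When (iii) fails, each estimator fails on some *fixed* tame law, which is stronger than a minimax lower bound. That law is built from a quasianalytic function. Theorem 5 therefore does not exclude a longer range on a smaller class, such as the laws given by elementary formulas.

## 6 Examples

Apply Theorem B to the structure of semialgebraic sets. The resulting structure contains $\exp$, $\log$, real powers, and antiderivatives of its continuous functions of one variable. It also contains the bivariate Gaussian and Student distribution functions, whose partial derivatives are expressed through univariate ones.

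It thus contains the Clayton, Gumbel, Frank, Marshall-Olkin, Hüsler-Reiss, Gaussian and Student copulas, with their survival copulas and finite mixtures. It also contains the Pareto, Burr, Student, lognormal, Weibull and gamma margins. Theorem 3 applies to every combination of these.

### 6.1 Case with asymptotic dependence

*Model:* the survival Clayton copula with Burr margins, as simulated by Di Bernardino, Maume-Deschamps and Prieur. Here $\bar F(x,y)=(1+x+y)^{-1}$ or $(1+x+y^2)^{-1}$, and C3 holds with $B=0$.

### 6.2 Case with asymptotic independence

*Model:* a Gaussian copula with nonsingular correlation matrix $\Sigma$, and marginal tails $(1+x)^{-1}$.

In normal scores, the gradient of $\Lambda=-\log P[Z>z]$ is $E[\Sigma^{-1}Z\mid Z>z]=O(1+\Lambda^{1/2})$. For $x\ge1$, the score is a Lipschitz function of $\log x$. So C3 holds with $B=1/2$, for either sign of the correlation. With $K\ge1$, the same estimator covers this model and the previous one.

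### 6.3 Case with a curved ridge

*Model:* let $0<b<1$ and $g(v)=((1+v)^b-1)/4$. For $u,v\ge0$, put
$$-\log\bar F(e^u,e^v)=\frac u2+\frac v2+g(v)+\max\Big(\frac u2,\ \frac v2-g(v)\Big).$$
This is a common shock model with standard Pareto margins, and it belongs to $\mathcal T_0$.

The maximum changes branch on the curve $u=v-2g(v)$. Consider the ray from the origin that meets this curve at a point $(u_0,v_0)$ of probability $1/n$. Beyond that point, the new branch exceeds the old one by
$$v\,g(v_0)/v_0-g(v).$$
When $v-v_0$ is of order $(\log n)^a$, this is of order $(\log n)^{a+b-1}$. If $b>1-a$, continuing the observed branch along rays is therefore wrong by an unbounded factor. Theorem 4 still applies.

## 7 Appendix: proofs and auxiliary results

For any copula $C$, any $p$ with $C(p)>0$ and any $x\le p$, put
$$\pi_p(x)=\big(C(x_1,p_2),\,C(p_1,x_2)\big)/C(p).$$
This map sends $[0,p]$ onto $[0,1]^2$ and preserves $\wedge$. Sklar's theorem gives the first identity below, and the second follows by substitution:
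$$C_p(\pi_p(x))=\frac{C(x)}{C(p)},\qquad (C_p)_{\pi_p(q)}=C_q\quad(q\le p,\ C(q)>0). \tag{7.1}$$
Since copulas are Lipschitz, the first identity shows that $(C,p)\mapsto C_p$ is continuous where $C(p)>0$. It also shows that $(p,z)\mapsto C_p(z)$ is definable when $C$ is.

For $\theta\in[-1,\infty]$, let $\mathrm{Cl}_\theta(x,y)=(x^{-\theta}+y^{-\theta}-1)_+^{-1/\theta}$ be the Clayton copula, with $\mathrm{Cl}_0=\Pi$ and $\mathrm{Cl}_\infty=\min$. Lemmas 6 and 7, used in the next proof, are proved at the end.

### Proof [Theorem 1]

For each $z$, the function $\epsilon\mapsto C_{\gamma(\epsilon)}(z)$ is definable and bounded, so it converges. Copulas are uniformly Lipschitz, and (i) follows. Note also that the coordinates of a path are increasing for small $\epsilon$.

For $0<\epsilon<1$ and $|w|\le1-\epsilon$, let $p(\epsilon,w)$ be the least point of level $\epsilon$ on the line $p_1-p_2=w$. Any other point of that level on the line defines the same event up to a null set, and we identify it with $p(\epsilon,w)$. By compactness, threshold copulas and overlaps are then continuous in $w$. Since $C$ is positive, $p(\epsilon,w)\to0$ if and only if $(\epsilon,w)\to0$. Put
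$$\Delta(\epsilon,w)=\|C_{p(\epsilon,w)}-\Pi\|.$$

*Step 1.* We claim that for each $\delta>0$ there is $k=k(\delta)$ with the following property. If $\epsilon,|w|,|w'|\le1/k$ and $\Delta(\epsilon,\cdot)\ge\delta$ on $[w,w']$, then $p(\epsilon,w)$ and $p(\epsilon,w')$ are $k$-close.

Choose $\theta_0>0$ such that $\|\mathrm{Cl}_\theta-\Pi\|<\delta$ for $0\le\theta\le\theta_0$, and put $r=\frac12\,3^{-1/\theta_0}$. Suppose there is a counterexample for every $k\ge1/r$. Start at $w$, move right until the overlap with the starting point first equals $r$, and repeat from there. The endpoints are not $k$-close, so at least $k$ such steps fit in $[w,w']$.

By Theorem C(a), the total variation of $w\mapsto C_{p(\epsilon,w)}(z)$ is bounded by a constant $N_0$ independent of $\epsilon$ and $z$. Given a finite grid $Z\subset[0,1]^2$, some step therefore has oscillation at most $N_0|Z|/k$ at every $z\in Z$. Refining the grid slowly as $k\to\infty$, we find steps whose oscillation in supremum norm tends to zero.

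Consider the definable set of $(\epsilon,v,v',\eta)$ such that $v<v'$, the overlap of $p(\epsilon,v)$ and $p(\epsilon,v')$ is $r$, $\Delta(\epsilon,v)\ge\delta$, and the threshold copula oscillates by at most $\eta$ on $[v,v']$. We have shown that its closure contains the origin. Apply Theorem C(c) and reparametrize by $\epsilon$. We obtain two paths $\gamma,\gamma'$ with constant overlap $r$, such that all threshold copulas between them converge to one copula $D$ with $\|D-\Pi\|\ge\delta$.

Let $r'\in[1/2,1)$ and $p=\gamma(\epsilon)$. Between the two paths there is a threshold $q$ whose overlap with $p$ is $r'$. The points $p$ and $q$ are not comparable, so $\pi_p(p\wedge q)$ and $\pi_q(p\wedge q)$ are $(r',1)$ and $(1,r')$ in some order. Computing $C_{p\wedge q}$ in two ways by (7.1), and letting $\epsilon\to0$, gives
$$D_{(r',1)}=D_{(1,r')}.$$
By Lemma 7(a) and Lemma 6, $D=\mathrm{Cl}_\theta$ for some $\theta$. Lemma 7(b) and the choice of $\theta_0$ give $\theta>\theta_0$. Lemma 7(c) then gives $r\ge3^{-1/\theta}>2r$, a contradiction.

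*Step 2.* Let $N$ bound the number of components of $\{w:\Delta(\epsilon,w)\ge\delta\}$, uniformly in $\epsilon$ *and* $\delta$. Call $\gamma$ a *$\delta$-path* if $\|C_{\gamma(\epsilon)}-\Pi\|\ge\delta$ for all small $\epsilon$.

Among $N+1$ such paths, for each small $\epsilon$, two lie in the same component. By Step 1 they are $k(\delta)$-close. Hence some pair is $k(\delta)$-close for arbitrarily small $\epsilon$. This is a definable condition on $\epsilon$, so it holds for all small $\epsilon$.

Call two paths *equivalent* if, for some $k$, they are $k$-close for all small $\epsilon$. Any $N+1$ paths with limits different from $\Pi$ are $\delta$-paths for a common $\delta$. Such paths therefore form at most $N$ equivalence classes. Let $\gamma_1,\dots,\gamma_J$ be representatives.

Now fix $\delta$, and take a maximal family of $\delta$-paths no two of which are eventually $k(\delta)$-close. It has at most $N$ members. Consider the thresholds $p$ with $\|C_p-\Pi\|\ge\delta$ that are not $k(\delta)$-close to any member at level $C(p)$. They form a definable set. This set cannot accumulate at the origin, for Theorem C(c) would then enlarge the family. Each member is equivalent to some $\gamma_j$, and concatenating chains proves (ii). □

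### Proof [Theorem 3]

Write $R=R_S$, which is definable. By C1 and C2, there is $c_1$ such that, for large $s$,
$$0\le R(s,w)\le(c_1s-|w|)_+. \tag{7.2}$$

*Step 1: the observed level curves are accurate.* We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For quadrants they give
$$P\Big[\sup_{x,y}\frac{|\bar F_n-\bar F|}{\sqrt{\max(\bar F_n,\bar F)}}>\varepsilon\Big]\le8(2n+1)^2e^{-n\varepsilon^2/4}.$$
By the Borel-Cantelli lemma, almost surely for large $n$,
$$\big\|\sqrt{\bar F_n}-\sqrt{\bar F}\big\|\le4\sqrt{\sigma/n}. \tag{7.3}$$
The rest of the proof is deterministic. Relative to $e^{-s_i/2}$, the bound (7.3) is at most $4\sqrt\sigma\,e^{-\sigma^a/(2m)}$, which is smaller than every power of $1/\sigma$.

Put $\nu(s)=c_2s^{-2K-5}$ with $c_2$ large. By C2 and (7.3),
$$R(s-\nu(s),w)\le R_H(s,w)\le R(s+\nu(s),w),$$
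both for $H=\bar F$ and all large $s$, and for $H=\bar F_n$ and $s=s_i$.

To bound the gap, choose definably a point $w(s)\in[-s^2,s^2]$ where it is largest. The functions $w(s)$ and $g(s)=R(s,w(s))$ are definable and $O(s^2)$. By Proposition 2 their derivatives are $O(s)$. With $\nu=\nu(s)$, the Lipschitz property gives
$$|R(s\pm\nu,w(s))-g(s)|\le|g(s\pm\nu)-g(s)|+|w(s\pm\nu)-w(s)|=O(s\nu).$$
Hence, in both cases and for large $s$,
$$\|R_H(s,\cdot)-R(s,\cdot)\|\le s^{-2K-3}. \tag{7.4}$$

*Step 2: the number of knots is bounded.* By Theorem C(a), there is $N$ such that, for each $s$, the interval $(-s^2,s^2)$ can be cut into at most $N$ open intervals on which $f=R(s,\cdot)$ is $C^m$ and $|f^{(m)}|$ is monotone. Let $[w-d,w+d]$ lie in one of them, and let $P$ be the Taylor polynomial of degree $m-1$ of $\xi\mapsto f(w+d\xi)$ at $0$.

By Proposition 2(i) and (7.2), the $m$-th derivative of this function is $O(s)$ on $[-\frac12,\frac12]$, uniformly in $w$ and $d$. So
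$$|f(w+d\xi)-P(\xi)|=O(s)\,|\xi|^m$$
on that interval. In particular $P=O(s)$ there, and hence on $[-1,1]$. The displayed bound therefore holds on all of $[-1,1]$.

For large $s$, the $N$ intervals are thus regular for every $\eta>0$. Subintervals of regular intervals are regular, so by induction the $j$-th knot is at least the $j$-th cut point. Write $\phi_\zeta(s,\tau)$ for the knots of $(R(s,\cdot),s,\tau s^{-K})$. Then $\phi_\zeta=s^2$ for $\zeta\ge N$. Regularity is a first-order condition, so $\phi_0,\dots,\phi_N$ are definable in $(s,\tau)$.

*Step 3: the knots are stable.* The same induction shows that enlarging the family of regular intervals can only move each knot to the right. Hence $\phi_j$ is nondecreasing in $\tau$. With $\delta(s)=s^{-K-3}$, (7.4) gives
$$\phi_j\big(s_i,\tau-\delta(s_i)\big)\le\hat\phi_{i,j}\le\phi_j\big(s_i,\tau+\delta(s_i)\big).$$
Put $D_j(s,\tau)=\phi_j(s,\tau+\delta(s))-\phi_j(s,\tau-\delta(s))$. Monotonicity and the bound $|\phi_j|\le s^2$ give
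$$\int_1^2D_j(s,\tau)\,d\tau\le4s^2\delta(s).$$
So the set of $\tau\in[1,2]$ with $D_j(s,\tau)>s^{-K}$ has measure at most $4/s$.

For fixed $\tau$, o-minimality implies that this inequality either holds for all large $s$ or fails for all large $s$. The values of $\tau$ of the first kind form a definable set. It is null by Fatou's lemma, and hence finite.

Fix $\tau$ outside these finite sets for all $j\le N$, and drop it from the notation. Put $G(s,\zeta)=R(s,\phi_\zeta(s))$. For large $n$, and all $i$ and $\zeta$,
$$|\hat\phi_{i,\zeta}-\phi_\zeta(s_i)|\le s_i^{-K},\qquad|R_{\bar F_n}(s_i,\hat\phi_{i,\zeta})-G(s_i,\zeta)|\le2s_i^{-K}. \tag{7.5}$$

*Step 4: $G(\cdot,\zeta)$ is nearly polynomial, uniformly in $\zeta$.* Fix $j<N$. For $\lambda\in[0,1]$, let
$$E(s,\lambda)=\inf_{\deg P<m}\ \sup_{|u-s|\le s^a}|G(u,j+\lambda)-P(u)|.$$
We claim that
$$\sup_{0\le\lambda\le1}E(s,\lambda)=O(s^{-K}). \tag{7.6}$$
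We follow the worst value of $\lambda$ definably. This device and Proposition 2 are borrowed from proofs of the Yomdin-Gromov parametrization theorem (see Pila and Wilkie (2006)).

The function $E(s,\cdot)$ is Lipschitz with constant $O(s^2)$. It therefore suffices to consider $s^{-K-2}\le\lambda\le1-s^{-K-2}$. Let $\lambda(s)$ be a definable maximizer on this range. Eventually it stays on one side of $1/2$. The argument below is symmetric in the two knots, so we suppose $\lambda(s)\le1/2$.

For large $u$, apply (4.1) to $R(u,\cdot)$ with
$$w=\phi_{j+\lambda(u)}(u),\qquad d=\tfrac12\lambda(u)\big(\phi_{j+1}(u)-\phi_j(u)\big).$$
If $d>0$, the interval $[w-d,w+d]$ lies strictly between the two knots. If $d=0$, a constant polynomial satisfies (4.1). Choose the polynomial $P_u(\xi)=\sum_{k<m}b_k(u)\xi^k$ definably. By (4.1) and (7.2), $|P_u|\le3u^2$ on $[-1,1]$. Hence $b_k(u)=O(u^2)$, and Proposition 2 gives
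$$b_k^{(i)}(u)=O(u^{2-i})\qquad(0\le i\le m). \tag{7.7}$$

Let $\mu=1/\lambda$. The definable function $u\mu'(u)/\mu(u)$ has a limit, which is finite because $2\le\mu(u)\le u^{K+2}$. Thus $\mu(u)/\mu(s)$ is bounded for $s/4\le u\le4s$. By Theorem C(a) and Proposition 2(i), $\mu^{(i)}(u)=O(\mu(s)s^{-i})$ for $|u-s|\le s^a$.

For fixed $s$, put $\xi(u)=2(\mu(u)/\mu(s)-1)$, which vanishes at $u=s$. For $|u-s|\le s^a$,
$$\xi(u)=O(s^{a-1}),\qquad\xi^{(i)}(u)=O(s^{-i})\quad(1\le i\le m). \tag{7.8}$$
By construction $w+d\,\xi(u)=\phi_{j+\lambda(s)}(u)$. Therefore (4.1) gives
$$G(u,j+\lambda(s))=P_u(\xi(u))+O\big(s^{-K}+s^{2+m(a-1)}\big)=P_u(\xi(u))+O(s^{-K}).$$
By (7.7), (7.8) and Leibniz's rule, the $m$-th derivative of $u\mapsto P_u(\xi(u))$ is $O(s^{2-m})$. This function is thus within $O(s^{2-m+am})=O(s^{-K})$ of its Taylor polynomial of degree $m-1$ at $s$. This proves (7.6).

*Step 5: conclusion.* Each $\phi_\zeta$ is a convex combination of the finitely many tame functions $\phi_j=O(s^2)$. By Section 3, it is within $O(\sigma^{-K})$ of a polynomial of degree less than $m$ on $J_n$, uniformly in $\zeta$. Now (3.1), (7.5) and (7.6) give, uniformly in $s\in J_n$ and $\zeta\ge0$,
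$$\sum_i\ell_i(s)\hat\phi_{i,\zeta}=\phi_\zeta(s)+O(\sigma^{-K}),$$
$$\sum_i\ell_i(s)R_{\bar F_n}(s_i,\hat\phi_{i,\zeta})=R(s,\phi_\zeta(s))+O(\sigma^{-K}).$$
Take the value of $\zeta$ chosen in (4.2). The Lipschitz property yields
$$\hat R(s,w)=R(s,w)+O(\sigma^{-K}) \tag{7.9}$$
for $|w|\le s^2$. For $|w|>s^2$, both $\hat R$ and $R$ vanish. Finally, (7.4) allows us to replace $R$ by $R_{\bar F}$. □

### Proof [Theorem 4]

Let $x,y\ge2$ with $\bar F(x,y)\ge e^{-\sigma-\sigma^a}$. If $\bar F_n(x,y)\ge e^{-s_m}$, the bound follows from (7.3).

Otherwise, let $(w,t)$ be the coordinates of $(x,y)$, and put $\Lambda(v)=-\log S(e^{v+w^+},e^{v+w^-})$. By (7.3) and C2, $\Lambda(t)$ is within $O(\sigma^{-K})$ both of $J_n$ and of $-\log\bar F(x,y)$.

Let $\varepsilon_n=O(\sigma^{-K})$ bound the error in (7.9). For large $n$ we have $\varepsilon_n\le\log2\le t$. For $v\ge0$, the inequality $R(s,w)\le v$ holds exactly when $s\le\Lambda(v)$. Hence, for $s\in J_n$,
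$$s\le\Lambda(t-\varepsilon_n)\ \Rightarrow\ \hat R(s,w)\le t,\qquad s>\Lambda(t+\varepsilon_n)\ \Rightarrow\ \hat R(s,w)>t.$$
So $-\log\bar F^*(x,y)$ lies between the projections on $J_n$ of $\Lambda(t-\varepsilon_n)$ and $\Lambda(t+\varepsilon_n)$.

By C3, $\Lambda'=O(\sigma^B)$ as long as $\Lambda\le3\sigma$. Since $K>B$, it follows that $\Lambda(t\pm\varepsilon_n)=\Lambda(t)+O(\sigma^{B-K})$. All these bounds are uniform in $(x,y)$. □

### Proof [Theorem 5]

Theorem 4, applied with a larger $K$, shows that (iii) implies (i). Clearly (i) implies (ii). For the remaining implication we use the following result.

**Theorem D** (Rolin, Speissegger and Wilkie (2003)) *Let $1\le M_0\le M_1\le\cdots$, with $(M_k/k!)$ logarithmically convex and $\sum_kM_k/M_{k+1}=\infty$. If $g$ is $C^\infty$ on a neighbourhood of $[-1,1]$ and $|g^{(k)}|\le M_k$ there for all $k$, then its restriction to $[-1,1]$ is tame.*

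We combine a two-point argument at infinitely many sample sizes with a lacunary series, in the manner of Mandelbrojt's classical construction of quasianalytic functions.

Suppose that (iii) fails. Replacing $h_n$ by $\min(h_n,\sigma)$ only decreases the loss, so we assume $h_n\le\sigma$. Along a subsequence, either $h_n=\sigma^{1-o(1)}$, or $r_n\sigma^k\to0$ for every $k$. We consider only $n$ in this subsequence.

*Step 1: a family of laws.* Let $t(s)=1/\log(e+s)$. For $g\in C^1[0,1]$ with $|g|,|g'|\le1/4$, put
$$Q_g(s)=s\big(1+g(t(s))\big),\qquad s\ge0.$$
Since $|s\,t'(s)|\le1$, we have $1/2\le Q_g'\le3/2$. Let $P_g$ be the law of $(e^{Q_g(E)},e^{E'})$, where $E,E'$ are independent standard exponential variables. Its survival function on $[1,\infty)^2$ is $y^{-1}\exp(-Q_g^{-1}(\log x))$, which satisfies C1, and C3 with $B=0$. By Scheffé's lemma, $g\mapsto P_g$ is continuous from the $C^1$ norm to total variation.

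*Step 2: small bumps.* Let $\chi$ be smooth and supported in $[1/4,1]$, with $\chi(1/2)=1$. Put $H_n=r_n\log\sigma$, and define a smooth function $b_n$ by
$$b_n(t(s))=\frac{H_n}{s}\,\chi\Big(\frac{s-\sigma}{h_n}\Big),\qquad b_n=0\text{ outside }(0,1).$$
Write $\|g\|_k=\max_{i\le k}\sup_{[-2,2]}|g^{(i)}|$. On the support of $b_n$, the $i$-th derivative of $s=e^{1/t}-e$ with respect to $t$ is $O(\sigma(\log\sigma)^{2i})$. The chain rule gives, for each fixed $k$,
$$\|b_n\|_k=O\big(H_n\,\sigma^{-1}(\sigma/h_n)^k(\log\sigma)^{2k}\big).$$
In both cases above, this tends to zero.

*Step 3: making the laws tame.* Let $\mathcal K$ be the closure in $C^1[0,1]$ of $\{g:\|g\|_2\le1/8\}$. It is compact. Put $k_0=0$. We choose integers $k_j,n_j$ and polynomials $\psi_j$ inductively.

At stage $j$, let
$$A_j=1+\sum_{i<j}\sup_k\|\psi_i\|_k,$$
which is finite because the $\psi_i$ are polynomials. Choose $k_j\ge k_{j-1}+2$ with $\sum_{k_{j-1}<k\le k_j}(kA_j)^{-1}\ge1$. Then choose $n=n_j$, larger than the previous values, with $\|b_n\|_{k_j}<2^{-j-3}$. Put $s_j^*=\sigma+h_n/2$.

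By Weierstrass's theorem and the compactness of $\mathcal K$, there is a polynomial $\psi_j$ so close to $b_n$ that
$$\|\psi_j\|_{k_j}\le2^{-j-3},\qquad s_j^*\,\psi_j(t(s_j^*))\ge\tfrac34H_n,\qquad\sup_{g\in\mathcal K}d_{TV}(P_{g+\psi_j},P_{g+b_n})\le\frac1{jn}.$$

For $\omega\in\{0,1\}^{\mathbb N}$, let $g_\omega=\sum_{j\ge1}\omega_j\psi_j$. The series converges in every $C^k$, and $g_\omega\in\mathcal K$. For $k_{j-1}<k\le k_j$, put $\mu_k=A_j$. Then $(\mu_k)$ is nondecreasing, $\|g_\omega\|_k\le\mu_k$, and $\sum_k1/(k\mu_k)=\infty$. Theorem D applies with $M_k=k!\,\mu_1\cdots\mu_k$. After adding $\exp$ by Theorem B, we see that every $P_{g_\omega}$ belongs to the class in (ii).

*Step 4: every estimator fails on one of them.* Fix $j$, put $n=n_j$, and fix all $\omega_i$ with $i\ne j$. Let $g^0$ and $g^1=g^0+\psi_j$ correspond to the two values of $\omega_j$. The functions $Q_{g^0}$ and $Q_{g^0+b_n}$ agree on $[0,\sigma+h_n/4]$. Therefore
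$$d_{TV}\big(P_{g^0}^{\otimes n},P_{g^1}^{\otimes n}\big)\le e^{-h_n/4}+1/j\longrightarrow0 .$$

At the point $z=(\exp Q_{g^0}(s_j^*),\,2)$, the first survival function equals $\frac12e^{-s_j^*}$. The second is larger by a factor of at least $e^{H_n/2}$, because $Q_{g^1}(s_j^*)\ge Q_{g^0}(s_j^*)+\frac34H_n$ and $Q_{g^1}'\le\frac32$. For large $j$, both values exceed $e^{-h_n}/n$.

No estimate of $\log\bar F(z)$ is at distance less than $H_n/4$ from both true values. Averaged over $\omega_j$, the probability of an error of at least $H_n/4$ at $z$ is thus at least $\frac12-o(1)$, uniformly in the other coordinates.

Take the $\omega_j$ to be independent fair bits, and apply the reverse Fatou lemma to these error probabilities. We obtain one $\omega$ such that, under $P_{g_\omega}$,
$$\limsup_{n\to\infty}P\big[L_n(h_n)\ge\tfrac14r_n\log\log n\big]\ge\tfrac12 .$$
So (ii) fails. □

### Auxiliary results

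It is known that invariance under all truncations characterizes the Clayton family; see Oakes (2005), Charpentier and Juri (2006), and Durante and Jaworski (2012). We reduce the next lemma to that fact, and include a proof of the fact that needs no smoothness.

**Lemma 6** *Let $D$ be a copula. Suppose that, for each $r\in[1/2,1)$, we have $D_{(r,1)}=D_{(1,r)}$ and there is $z$ with $D(z)=r$ and $D_z=D$. Then $D=\mathrm{Cl}_\theta$ for some $\theta\in[-1,\infty]$.*

*Proof:* For such $r$ and $z$ we have $z_1\ge r$. By (7.1),
$$D=D_z=(D_{(z_1,1)})_{(1,r/z_1)}=(D_{(1,z_1)})_{(1,r/z_1)}=D_{(1,r)}=D_{(r,1)}.$$
Iterating (7.1) gives $D_z=D$ for every $z$ with $D(z)>0$.

Let $Z,Z'$ be independent with distribution function $D$, and put $\kappa=P[Z'\le Z]\le1/2$. This probability depends only on the copula. Hence $P[Z'\le Z\le z]=\kappa D(z)^2$ for all $z$, which means that $D\,dD=\kappa\,d(D^2)$ as measures.

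The measure $d(D^2)$ is the law of $Z\vee Z'$. Its two coordinates come either from the same observation or from different ones, so
$$d(D^2)=2D\,dD+2\,\partial_1D\,\partial_2D\,dx\,dy.$$
If $\kappa=1/2$, two observations are almost surely concordant, and $D=\mathrm{Cl}_\infty$. Otherwise put $1+\theta=2\kappa/(1-2\kappa)\ge0$. On $\{D>0\}$, the measure $dD$ then has density $f=(1+\theta)\,\partial_1D\,\partial_2D/D$.

Let $D(x_0,y_0)>0$. On $[x_0,1]\times[y_0,1]$ the density $f$ is bounded, and $g(x,y)=1-\int_y^1f(x,v)\,dv$ is a version of $\partial_1D(\cdot,y)$ for each $y$. For almost every $x$, the function $y\mapsto gD^{-1-\theta}$ is Lipschitz with derivative zero almost everywhere. It thus equals its value $x^{-1-\theta}$ at $y=1$. Integrating in $x$ at $y=y_0$ gives
$$\int_{D(x_0,y_0)}^{y_0}v^{-1-\theta}\,dv=\int_{x_0}^1v^{-1-\theta}\,dv.$$
So $D=\mathrm{Cl}_\theta$ on $\{D>0\}$. By continuity and monotonicity, the equality holds everywhere. □

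**Lemma 7** *In the setting of Theorem 1, let $\gamma$ be a path with limit $D$.*

*(a) For each $r\in(0,1)$ there is $z$ with $D(z)=r$ and $D_z=D$.*

*(b) If $D=\mathrm{Cl}_\theta$, then $\theta\ge0$.*

*(c) Suppose $D=\mathrm{Cl}_\theta$ with $\theta>0$. If a path $\gamma'$ has the same limit and a constant overlap $r\in(0,1)$ with $\gamma$, then $r\ge3^{-1/\theta}$.*

*Proof:* (a) The definable curve $z(\epsilon)=\pi_{\gamma(\epsilon)}(\gamma(r\epsilon))$ has a limit $z$. Pass to the limit in (7.1).

(b) Take $z(\epsilon)$ and $z$ as in (a), with $r=1/2$. One coordinate of $z$ is less than 1, say $z_2$. If $\theta<0$, there is $\xi\in(0,1)$ with $D(\xi,z_2)=0$. So for some $\epsilon_0>0$,
$$C_{\gamma(\epsilon)}(\xi,z_2(\epsilon))\le\xi/2\qquad(\epsilon\le\epsilon_0).$$
Put $\epsilon_i=2^{-i}\epsilon_0$ and $x_i=P[U\le\xi\epsilon_0\mid(U,V)\le\gamma(\epsilon_i)]$. Then $x_0\le\xi$, and (7.1) gives
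$$x_{i+1}\le2\,C_{\gamma(\epsilon_i)}(x_i,z_2(\epsilon_i)).$$
Hence $x_i\le\xi$ for all $i$. But $x_i=1$ for large $i$, since $\gamma(\epsilon)\to(0,0)$. This is a contradiction.

(c) Let $\Phi(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, read as $\min(u,v)$ if $\theta=\infty$. It is nondecreasing and 1-Lipschitz in each variable. The formula for $D$ gives $D(z\wedge z')\ge\Phi(D(z),D(z'))$.

Put $p=\gamma(\epsilon)$ and $p'=\gamma'(\epsilon)$. If $x$ and $y$ are both below $p$, or both below $p'$, then (7.1) gives, uniformly as $\epsilon\to0$,
$$C(x\wedge y)/\epsilon\ge\Phi\big(C(x)/\epsilon,\,C(y)/\epsilon\big)-o(1).$$
Let $q=\gamma(r\epsilon)$ and $q'=\gamma'(r\epsilon)$. Apply the inequality first to $q'$ and $p\wedge p'$, and then to $q$ and $q'\wedge p$. We obtain
$$r^2=C(q\wedge q')/\epsilon\ge\Phi\big(r,\Phi(r,r)\big)-o(1)=3^{-1/\theta}r-o(1).\qquad\square$$

## References

Balkema, A. A. and de Haan, L. (1974). Residual life time at great age. *Ann. Probab.* 2.

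Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Breiman, L., Stone, C. J. and Kooperberg, C. (1990). Robust confidence bounds for extreme upper quantiles. *J. Stat. Comput. Simul.* 37.

Charpentier, A. and Juri, A. (2006). Limiting dependence structures for tail events, with applications to credit derivatives. *J. Appl. Probab.* 43.

Cooley, D., Thibaud, E., Castillo, F. and Wehner, M. F. (2019). A nonparametric method for producing isolines of bivariate exceedance probabilities. *Extremes* 22.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* 19.

Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. Estimating bivariate tail. Preprint.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli* 10.

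Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* 21.

Durante, F., Ignazzi, C. and Jaworski, P. (2025). The limiting distribution of a bivariate random vector under univariate truncation. *Statist. Papers* 66.

Durante, F. and Jaworski, P. (2012). Invariant dependence structure under univariate truncation. *Statistics* 46.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. *J. R. Stat. Soc. B* 66.

Juri, A. and Wüthrich, M. V. (2003). Tail dependence from a distributional point of view. *Extremes* 6.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. B* 59.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54.

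Oakes, D. (2005). On the preservation of copula structure under truncation. *Canad. J. Statist.* 33.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3.

Pila, J. and Wilkie, A. J. (2006). The rational points of a definable set. *Duke Math. J.* 133.

Rolin, J.-P., Speissegger, P. and Wilkie, A. J. (2003). Quasianalytic Denjoy-Carleman classes and o-minimality. *J. Amer. Math. Soc.* 16.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* 19.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *J. Amer. Statist. Assoc.* 73.
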